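# Global Complexity Theory for a Structured Secant Method, with a Lower Bound and an Application to Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1989, Dennis, Martínez and Tapia proved an additive form of bounded deterioration for the structured BFGS update. They suggested that it might lead to a global trust region theory for structured secant methods. We develop such a theory for a new trust region method built on the structured PSB update. Let $f$ be bounded below, possibly nonconvex, with a Lipschitz Hessian, and let $N\propto\epsilon^{-3/2}$ be the usual bound on the number of regularized Newton steps needed to reach $\|\nabla f\|\le\epsilon$. Suppose that the unknown part of the Hessian is Lipschitz in the trace norm and that the secant data are accurate to second order. Then our method needs $O(\rho^{1/3}N)$ gradients, plus a lower-order term due to the initial matrix, and it never rebuilds its matrix. Here $\rho$ is a ratio of Lipschitz constants. It is $O(n)$ for unstructured problems in $n$ variables, and it is bounded independently of $n$ for a class of least-squares problems. Conversely, for fixed $\nu$, large $n$ and $n^{2/3}\le N\le n^\nu$, every deterministic method that uses function values and gradients needs $\Omega(n^{1/3}N)$ evaluations. This determines the deterministic evaluation complexity in that range up to a constant factor.

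**Key words.** secant, quasi-Newton, least-squares, trust region, bounded deterioration, evaluation complexity, lower bounds.

## 1. Introduction.

We consider the unconstrained optimization problem

$$\text{minimize } f(x),\qquad f:\mathbb R^n\to\mathbb R, \tag{1}$$

and write $g=\nabla f$. We suppose that

$$\nabla^2f(x)=C(x)+S(x),$$

where the symmetric matrix $C(x)$ is available along with $g(x)$, while $S(x)$ is not. The unstructured case is $C=0$. The leading example is nonlinear least squares, in which $C$ is the Gauss-Newton matrix.

A structured secant method approximates the Hessian by $B=A+C(x)$. After a step $s$, it computes an approximation $y^\#=y^\#(x,s)$ to $S(x)s$ and corrects $A$ so that $A_+s=y^\#$. We will use the structured PSB update

$$\mathrm{PSB}(A,s,y^\#)=A+\frac{(y^\#-As)s^T+s(y^\#-As)^T}{s^Ts}-\frac{(y^\#-As)^Ts}{(s^Ts)^2}\,ss^T. \tag{2}$$

The local theory of these methods is due to Dennis and Walker [Ref. 1] for PSB and DFP, and to Dennis, Martínez and Tapia [Ref. 2] for BFGS. In Ref. 2 the error in the matrix is shown to grow only by an additive term, without the multiplicative factor allowed by Broyden, Dennis and Moré [Ref. 3]. That paper closes by asking for a global theory, and it points to this inequality and to trust regions as the likely tools.

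The purpose of a secant method is to do nearly as well as Newton's method without second derivatives. A global theory should therefore say how nearly this can be done. Let $L$ be a Lipschitz constant for $\nabla^2f$ and let $\Gamma\ge f(x_0)-\inf f$. The regularized Newton method of Nesterov and Polyak [Ref. 4] finds a point with $\|g\|\le\epsilon$ in $O(N)$ steps, where

$$N=\Gamma L^{1/2}\epsilon^{-3/2}. \tag{3}$$

Carmon, Duchi, Hinder and Sidford [Ref. 5] showed that this is optimal in high dimension.

The classical trust region theory for secant methods, due to Powell [Ref. 6], uses only the size of the matrices and gives nothing better than order $\epsilon^{-2}$. When $g$ is also Lipschitz, accelerated gradient methods attain $O(\epsilon^{-7/4})$ [Ref. 7]. Under the same assumption, Jiang, Mokhtari and Patitucci [Ref. 8] obtained $O(n^{1/4}\epsilon^{-13/8})$ for a quasi-Newton method whose matrices come from online learning.

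With gradients alone, the order $\epsilon^{-3/2}$ has been reached by periodically rebuilding the whole Hessian from differences. Doikov and Grapiglia [Ref. 9] obtained $O(n+n^{1/2}N)$ in this way, and Cartis, Jerad and Welzel [Ref. 10] allow secant updates between rebuilds. Adil, Bullins, Sidford and Zhang [Ref. 11] improved the bound to $O(n+n^{1/3}N)$ up to logarithmic factors, which Chen, Liu, Luo and Zhang [Ref. 12] removed. The lower bounds of Refs. 5, 13 and 14 use at least as many variables as evaluations. They therefore do not cover the situation in which secant methods are most useful, where the number of evaluations is much larger than $n$.

We prove two results. First, secant updates alone attain Newton's order $\epsilon^{-3/2}$, and the factor $n^{1/3}$ can be replaced by $\rho^{1/3}$, where $\rho$ measures the variation of the unknown part of the Hessian. Second, neither factor can be improved by a deterministic method, even when $N$ is an arbitrarily large fixed power of $n$. We know of no earlier version of either result.

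The Euclidean norm and the operator norm will be denoted by $\|\cdot\|$. The trace norm, i.e., the sum of the singular values, will be denoted by $\|\cdot\|_1$. Let $x_0$ be the starting point and $\delta_0$ the initial radius. Our standard assumptions for problem (1) are:

**A1:** The function $f$ is bounded below. It is $C^2$ on an open convex set $\Omega$ that contains every point within distance $5\delta_0$ of $\{x:f(x)\le f(x_0)\}$.

**A2:** There are constants $L>0$ and $L_S\ge0$ such that, for $x,x'\in\Omega$,

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|,\qquad \|S(x)-S(x')\|_1\le L_S\|x-x'\|.$$

**A3:** There is a constant $K\ge 0$ such that, for $x,x+s\in\Omega$,

$$\|y^\#(x,s)-S(x)s\|\le K\|s\|^2.$$

We define

$$\rho=(L+L_S+K)/L. \tag{4}$$

*Remark 1.1.* The choice $y^\#=g(x+s)-g(x)-C(x)s$, which we call the default choice, always satisfies A3 with $K=L/2$.

*Remark 1.2.* If $C=0$, we may take $L_S=nL$, and the default choice then gives $\rho\le n+2$. In general, $L_S/L$ acts as an effective rank of the variation of $S$.

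*Remark 1.3.* We count evaluations and not arithmetic. An evaluation of $g$ is understood to supply the data needed for $C$ and $y^\#$, as one Jacobian and one residual do in least squares.

In Section 2 we prove an additive bounded deterioration inequality in the trace norm, with a gain that is linear in the error of the secant model. In Section 3 we use it to bound the work of a trust region method. Section 4 contains the lower bound. In Section 5 we apply both results to nonlinear least squares.

## 2. Bounded Deterioration in the Trace Norm.

The classical estimates in the Frobenius norm show that an update gains a multiple of the *square* of the Dennis-Moré ratio $\|y-Bs\|/\|s\|$. The multiple is small when the error matrix is large. Our aim in this section is to gain the ratio itself, whatever the size of the error. We begin with the well-known pinching inequality.

**LEMMA 2.1.** *If $E$ is symmetric and $P$ is an orthogonal projector, then*

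$$\|PEP\|_1+\|(I-P)E(I-P)\|_1\le\|E\|_1.$$

*Proof.* The matrix $W=I-2P$ is orthogonal, and the left side equals $\|(E+WEW)/2\|_1$. •

**PROPOSITION 2.2.** *Assume A3. Let $z,z+s\in\Omega$ with $s\ne0$, let $A$ be symmetric, and set $A_+=\mathrm{PSB}(A,s,y^\#(z,s))$ and $Q_s=I-ss^T/s^Ts$. Then*

$$A_+-S(z)=Q_s(A-S(z))Q_s+Z,\qquad\|Z\|_1\le2K\|s\|. \tag{5}$$

*In particular,*

$$\|A_+-S(z)\|_1\le\|A-S(z)\|_1+2K\|s\|. \tag{6}$$

*Proof.* Let $e=y^\#-S(z)s$. Substituting $y^\#-As=e-(A-S(z))s$ into (2) gives the identity in (5), with

$$Z=(es^T+se^TQ_s)/s^Ts.$$

Each of the two rank-one terms has trace norm at most $\|e\|/\|s\|\le K\|s\|$. Lemma 2.1 now gives (6). •

One update cannot give the gain we want. If $A-S=\mathrm{diag}(1,0)$ and $s=(\theta,\sqrt{1-\theta^2})^T$, then with exact data the ratio is $\theta$, but the norm falls by only $\theta^2$. The remedy is a second update, in the direction of the error just observed. Extra steps taken only to improve the matrix go back to Powell's original PSB algorithm [Ref. 15].

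Given $z$, $s\neq0$ and $A$, put

$$B=A+C(z),\qquad y=g(z+s)-g(z),\qquad r=y-Bs,$$

and let $A_+$ be as in Proposition 2.2. If $Q_sr=0$, set $A_{++}=A_+$. Otherwise set

$$s'=\|s\|\,\frac{Q_sr}{\|Q_sr\|},\qquad A_{++}=\mathrm{PSB}(A_+,s',y^\#(z,s')). \tag{7}$$

We call $A_{++}$ the *double update* of $A$. It costs at most one further evaluation.

**THEOREM 2.3.** *Assume A1, A2 and A3, and suppose that the ball of radius $\|s\|$ about $z$ lies in $\Omega$. Then, for every symmetric $A$,*

$$\|A_{++}-S(z)\|_1\le\|A-S(z)\|_1-\frac{\|y-Bs\|}{\|s\|}+\Big(4K+\frac L2\Big)\|s\|. \tag{8}$$

*Proof.* Let $E=A-S(z)$, and let $P$ be the orthogonal projector onto the span of $s$ and $r$. Then $I-P$ equals $Q_{s'}Q_s$, or $Q_s$ if $Q_sr=0$. Applying (5) to each update and then using Lemma 2.1, we obtain

$$\|A_{++}-S(z)\|_1\le\|(I-P)E(I-P)\|_1+4K\|s\|\le\|E\|_1-\|PEP\|_1+4K\|s\|.$$

Since $B-\nabla^2f(z)=E$, we have $\|r+Es\|\le\frac L2\|s\|^2$. Moreover, $Ps=s$ and $Pr=r$. Hence

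$$\|PEP\|_1\ge\frac{\|PEs\|}{\|s\|}\ge\frac{\|r\|}{\|s\|}-\frac L2\|s\|,$$

and (8) follows. •

## 3. Global Convergence Theory.

In this section we state the method and bound its work. Besides the center $x$ of the trust region, the method keeps a direction $p$ in the unit ball and builds its model at a point displaced along $p$. The radius $\Delta$ is controlled by the Dennis-Moré ratio. Iterations are grouped into cycles, and function values are compared only at the end of a cycle.

The use of a learned direction and of averaged midpoints comes from Cutkosky, Mehta and Orabona [Ref. 16]. It was combined with a trust region subproblem in Ref. 8, and a related extrapolation appears in Ref. 17. What is new here is the coupling of the radius to inequality (8).

**Algorithm.** Given $x_0$, a symmetric $A_0$, $\delta_0>0$ and $\epsilon>0$, set $x=x_0$, $A=A_0$, $\delta=\delta_0$ and $p=0$.

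*Step 1 (new cycle).* Set $x^c=x$ and $\Delta=\delta$.

*Step 2 (new iteration).* Set $z=x+\Delta p$, $B=A+C(z)$ and $\mu=\epsilon\delta/(8\Delta^2)$. Let $s$ solve

$$\text{minimize } g(z)^Ts+\tfrac12s^T(B+\mu I)s\quad\text{subject to }\|z+s-x\|\le\Delta. \tag{9}$$

Set $w=z+s$ and $y=g(w)-g(z)$.

*Step 3 (failure).* If $\|y-Bs\|>\mu\|s\|$, replace $A$ by its double update, halve $\Delta$, and go to Step 2.

*Step 4 (success).* Otherwise, replace $A$ by $\mathrm{PSB}(A,s,y^\#(z,s))$ if $s\ne0$. Replace $x$ by $2w-x$, and replace $p$ by the projection of $p-g(w)/(\mu\Delta)$ onto the unit ball. Let $\ell$ be the sum of the radii of the successes in this cycle. If $\ell<\delta$, double $\Delta$ and go to Step 2.

*Step 5 (end of cycle).* Let $\bar w=\ell^{-1}\sum\Delta_kw_k$, the sum being over the successes in this cycle. If $\|g(\bar w)\|\le\epsilon$, stop. If $f(x)>f(x^c)-\epsilon\delta$, *discard* the cycle: reset $x=x^c$ and halve $\delta$, keeping $A$ and $p$. Go to Step 1.

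An iteration uses at most three gradients, including the one in Step 5. The constants $L$, $L_S$ and $K$ are not used, and $B$ need not be positive definite.

Within a cycle, $\Delta$ is always $\delta2^{-j}$ with $j\ge0$, because a success with $\Delta=\delta$ ends the cycle. Hence $\delta\le\ell<2\delta$ in Step 5. At the start of an iteration $\|x-x^c\|<2\delta$, and we always have $\|s\|\le2\Delta$ and $f(x^c)\le f(x_0)$. Thus all points used, and the ball in Theorem 2.3, lie within $5\delta$ of $x^c$ and so in $\Omega$.

The first lemma shows that a cycle makes the same progress as a Newton step.

**LEMMA 3.1.** *Assume A1 and A2. A cycle with $9L\delta^2\le\epsilon$ is not discarded.*

*Proof.* Consider a success, and write $x_+,p_+$ for the new values of $x,p$. Let

$$q=(w-x)/\Delta,\qquad\eta=1/(\mu\Delta)=8\Delta/(\epsilon\delta),\qquad\hat g=g(z)+Bs,$$

so that $\eta\mu s=q-p$. Fix $u$ with $\|u\|\le1$. The optimality conditions for the projection and for (9), and the test in Step 3, give respectively

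$$
\begin{aligned}
\eta\,g(w)^T(p_+-u)&\le\tfrac12\big(\|p-u\|^2-\|p_+-u\|^2-\|p_+-p\|^2\big),\\
\eta\,\hat g^T(q-p_+)&\le\tfrac12\big(\|p_+-p\|^2-\|q-p\|^2-\|q-p_+\|^2\big),\\
\eta\,(g(w)-\hat g)^T(q-p_+)&\le\|q-p\|\,\|q-p_+\|.
\end{aligned}
$$

Adding these, as in Nemirovski's analysis of the extragradient method [Ref. 18], we get

$$\eta\,g(w)^T(q-u)\le\tfrac12\big(\|p-u\|^2-\|p_+-u\|^2\big).$$

Let $\bar g=\ell^{-1}\sum\Delta_kg(w_k)$, and choose $u$ with $\bar g^Tu=-\|\bar g\|$. Summing over the successes of the cycle yields

$$\sum\Delta_k\,g(w_k)^Tq_k\le-\ell\|\bar g\|+\epsilon\delta/4. \tag{10}$$

The point $w$ is the midpoint of $x$ and $x_+$. When $f$ is expanded about $w$ the quadratic terms cancel, so

$$f(x_+)-f(x)\le2\Delta\,g(w)^Tq+L\Delta^3/3. \tag{11}$$

The points $w_k$ lie on a polygonal path of length at most $2\ell$, and hence in a ball of radius $\ell<2\delta$. When $g$ is expanded about $\bar w$ the linear terms cancel, so

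$$\|\bar g-g(\bar w)\|\le\frac L2\sum\frac{\Delta_k}{\ell}\|w_k-\bar w\|^2\le2L\delta^2. \tag{12}$$

By (10), (11) and (12), the final center $x$ satisfies

$$f(x^c)-f(x)\ge2\ell\Big(\|g(\bar w)\|-\frac\epsilon4-\frac{13}6L\delta^2\Big).$$

If the algorithm does not stop and $9L\delta^2\le\epsilon$, the right side is at least $\epsilon\ell\ge\epsilon\delta$. •

**LEMMA 3.2.** *In any cycle, finished or not, the radii of the successes sum to at most $2\delta$ and those of the failures to at most $4\delta$. The number of successes exceeds the number of failures by at most one.*

*Proof.* The first bound was noted above. The successes that do not end the cycle increase $\Delta$ by less than $\delta$ in total, and a failure decreases it by $\Delta/2$. Since $\Delta$ starts at $\delta$ and stays positive, the second bound follows. Since $\Delta\le\delta$, there are no more doublings than halvings. •

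We can now prove our first main result.

**THEOREM 3.3.** *Assume A1, A2 and A3, and let $0<\epsilon\le36L\delta_0^2$. Define $N$ by (3) with $\Gamma=f(x_0)-\inf f+2\epsilon\delta_0$, and let $e_0=\|A_0-S(x_0)\|_1$. Then the algorithm stops at a point with $\|g(\bar w)\|\le\epsilon$ after at most*

$$74\,\rho^{1/3}N+20\Big(\frac{e_0}{\sqrt{L\epsilon}}\Big)^{1/3}N^{2/3} \tag{13}$$

*iterations. As $\epsilon\to0$, the two terms are $O(\epsilon^{-3/2})$ and $O(\epsilon^{-7/6})$.*

*Proof.* It suffices to bound the length of an arbitrary finite initial part of the run. By Lemma 3.1 and the condition on $\epsilon$, we always have

$$\delta\ge\delta_*=\tfrac16\sqrt{\epsilon/L}.$$

The values of $\delta$ in the discarded cycles and the last cycle sum to at most $2\delta_0$. Every other cycle lowers $f$ by at least $\epsilon\delta$. Thus the sum of $\delta$ over all cycles is at most

$$\Sigma=\Gamma/\epsilon=N\sqrt{\epsilon/L},$$

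and there are at most $\Sigma/\delta_*=6N$ cycles.

We now follow the quantity $\|A-S(x)\|_1$. In one iteration, moving the reference point from $x$ to $z$ and then to the new center adds at most $4L_S\Delta$. By (6) and (8), the update adds at most $(8K+L)\Delta$, and at a failure it also subtracts at least $\mu$. Discarding a cycle moves $x$ by at most $4\delta$, which adds at most $4L_S\delta$. The quantity is nonnegative, so Lemma 3.2 gives

$$\sum_{\text{failures}}\mu_k\le e_0+6(4L_S+8K+L)\Sigma+4L_S\Sigma\le e_0+48\rho L\Sigma. \tag{14}$$

Let $U$ be the number of failures. Since $\Delta_k^{-2}\le8\mu_k/(\epsilon\delta_*)$, Hölder's inequality, Lemma 3.2 and (14) show that

$$
\begin{aligned}
U^3&\le\Big(\sum_{\text{failures}}\Delta_k\Big)^2\sum_{\text{failures}}\Delta_k^{-2}
\le16\Sigma^2\,\frac{8}{\epsilon\delta_*}\,(e_0+48\rho L\Sigma)\\
&=768N^2\Big(\frac{e_0}{\sqrt{L\epsilon}}+48\rho N\Big).
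\end{aligned}
$$

Hence $U\le34\rho^{1/3}N+10(e_0/\sqrt{L\epsilon})^{1/3}N^{2/3}$. By Lemma 3.2 there are at most $2U+6N$ iterations. Since $\rho\ge1$, this proves (13). •

## 4. A Lower Bound for Deterministic Methods.

We now show that the cube root in (13) is necessary. In outline, we use a function of $n$ variables that takes about $n$ evaluations to minimize, although its value falls by only about $n^{2/3}$. Its Hessian has norm about $n^{2/3}$. It can therefore be switched off, and an independent copy switched on *in the same variables*, over a distance of about $n^{2/3}$. A hidden valley forces any method to work through many copies in turn. The valley cannot be very deep without violating the Lipschitz condition, so we repeat the construction at increasing scales.

In this section all functions are $C^\infty$, and $|\varphi|_r$ is the supremum of the operator norm of the $r$th derivative of $\varphi$. The letter $c$ denotes positive absolute constants, which may change from line to line. We fix a function $\Psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Psi'>0$ on $(0,1)$.

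**Definition.** Let $D,\Lambda\ge1$. A *$(D,T,\Lambda)$-lock* on $\mathbb R^d$ consists of a function $F$ and a family of pairs of functions $(G,Y)$ with the following properties.

**P1:** $F\ge0$, $F(0)=0$, $|F|_2<\infty$ and $|F|_3\le\Lambda$. Each pair satisfies $G(0)\le0$, $G\ge-\Lambda D$, $0\le Y\le1$, and

$$|G|_r\le\Lambda D^{3-r},\qquad|Y|_r\le c_0D^{-r/2},\qquad r=0,1,2,3.$$

**P2:** For each pair, if $0\le\omega\le1$, $\beta\ge0$ and $\|\nabla(F+\omega G-\beta Y)(x)\|\le1$, then $|G(x)|\le\Lambda D$. If in addition $\omega=1$, then $Y(x)=1$.

**P3:** There is an adversary that answers any $T$ points, presented one at a time, each with a number and a vector. Afterwards, some pair in the family has these answers as the values and gradients of $G$, and has $Y=0$ at all $T$ points.

Here $c_0$ is an absolute constant, large enough for the two explicit functions $Y$ used below. By P2 and P3, $T$ evaluations do not suffice to find a point where $\|\nabla(F+G)\|\le1$. The parameters $\omega$ and $\beta$ allow one lock to be placed inside another.

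The first lock is a chain in the manner of Refs. 5 and 13, with an ill-conditioned quadratic block in each link. Chains of blocks were used by Zhou [Ref. 14] for the dimension-free lower bound of order $\epsilon^{-7/4}$. We need the additional properties in P1 and P2, so we give a full proof.

**LEMMA 4.1.** *There is an absolute constant $\Lambda_0$ such that, for every sufficiently large integer $M$, there is an $(M^2,M^3,\Lambda_0)$-lock on $\mathbb R^{7M^3}$.*

*Proof.* Let $D=M^2$ and $T=M^3$. Define the tridiagonal matrix $Q$ of order $3M$ by

$$v^TQv=54M^2\sum_{i=1}^{3M-1}(v_{i+1}-v_i)^2.$$

Then $\|Q\|\le216D$, the null space of $Q$ consists of the constant vectors, and the next eigenvalue is $216M^2\sin^2(\pi/6M)\ge24$.

Let $\phi$ be the unit vector in the direction $(M,M-1,\dots,1,0,\dots,0)^T$, and let $\chi$ be $\phi$ with its entries reversed. Both have inner product at least $12^{-1/2}$ with the positive constant unit vector. Hence, for $u,v\in\{\phi,\chi\}$,

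$$u^TQu\le162,\qquad u^T(I+Q)^{-1}v\ge\tfrac1{12}-\tfrac1{25}\ge\tfrac1{24}. \tag{15}$$

Fix a nondecreasing $\Phi\ge0$ whose derivative has compact support and equals $48$ on $[-49,49]$. Fix $\sigma$ with $0\le\sigma'\le1$, $\sigma(t)=t$ for $t\le1$, and $\sigma$ constant for $t\ge3$. For $z=(z_1,\dots,z_{2D})$ with $z_j\in\mathbb R^{3M}$, set

$$\bar G(z)=D^3\sigma\Big(\frac1{2D^3}\sum_jz_j^TQz_j\Big)-\sum_{j=1}^{2D}\Psi(\chi^Tz_{j-1})\,\Phi(\phi^Tz_j),$$

$$\bar Y(z)=\Psi\Big(\frac1D\sum_{j>D}\chi^Tz_j\Big),$$

where $\Psi(\chi^Tz_0)$ means $1$. The lock consists of $F(x)=\frac12\|x\|^2$ and the pairs $(\bar G(W^Tx),\bar Y(W^Tx))$, where $W$ is any $7M^3\times6M^3$ matrix with orthonormal columns.

*Property P1.* The first term of $\bar G$ is $D^3$ times the function $\sigma(\|\cdot\|^2/2)$ composed with a linear map of norm at most $c/D$. Its $r$th derivative is therefore at most $cD^{3-r}$. The terms of the second sum depend on disjoint sets of orthonormal coordinates. That sum and its first three derivatives are thus bounded by $cD$, $c\sqrt D$, $c$ and $c$. The linear form inside $\bar Y$ has norm $D^{-1/2}$. The remaining conditions are immediate.

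*Property P2.* Let $z=W^Tx$ and multiply the gradient in P2 by $W^T$. We obtain vectors $e_j$ with $\sum\|e_j\|^2\le1$ such that

$$(I+\theta Q)z_j=e_j+a_j\phi+(b_j+b\,1_{j>D})\chi. \tag{16}$$

Here $\theta=\omega\sigma'\in[0,1]$ and $a_j=\omega\Psi(\chi^Tz_{j-1})\Phi'(\phi^Tz_j)$. The coefficients $a_j$ and $b_j$ come from the second sum in $\bar G$ and lie in $[0,c]$. The coefficient $b\ge0$ comes from $\beta\bar Y$.

Since $(I+\theta Q)^{-1}\succeq(I+Q)^{-1}$, (15) gives $\chi^Tz_j\ge b/24-c$ for $j>D$. If $b>0$, the mean of these numbers is less than $1$. Therefore $b\le c$. Now (15) and (16) give $z_j^TQz_j\le c(D\|e_j\|^2+1)$, so $\sum z_j^TQz_j\le cD$. Consequently $|\bar G(z)|\le cD$, and $\sigma'=1$ at this point when $M$ is large.

Let $\omega=1$, so that $\theta=1$. Suppose that $\chi^Tz_j<1$ for some $j$, and take the first such index. Put $\tau=a_j+b_j+b\,1_{j>D}$. By (15) and (16),

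$$1>\chi^Tz_j\ge\tau/24-1.$$

Thus $\tau<48$ and $\|z_j\|<49$. But then $a_j=\Phi'(\phi^Tz_j)=48$, which contradicts $a_j\le\tau$. Hence $\chi^Tz_j\ge1$ for all $j$, and $\bar Y(z)=1$.

*Property P3.* Let $V_0=\{0\}$. For $k=jM+i$ with $0\le j<D$ and $1\le i\le M$, let $V_k$ be spanned by the coordinates of the first $j$ blocks and the first $M+i-1$ coordinates of block $j+1$. Because $Q$ is tridiagonal and $\Psi(0)=\Psi'(0)=0$,

$$z\in V_{k-1}\ \Longrightarrow\ \nabla\bar G(z)\in V_k,\qquad 1\le k\le T.$$

Also, $\bar Y=0$ on $V_T$.

On receiving the $k$th point $x^k$, the adversary chooses the columns of $W$ that belong to $V_k$ but not to $V_{k-1}$. It takes them orthonormal and orthogonal to the earlier columns and to $x^1,\dots,x^k$. After the last point it chooses the remaining columns in the same way. The dimension $6M^3+T$ leaves room for these choices. Then $W^Tx^k\in V_{k-1}$. So $Y(x^k)=0$, and the value and gradient of $G$ at $x^k$ are determined by the columns chosen up to that time. •

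The next lemma is the main step. It multiplies the work by $p$ while adding only logarithmically many variables. Hidden valleys have been used in lower bounds for local minimization since Vavasis [Ref. 19]. Here the valley passes through a succession of locks that share their variables.

**LEMMA 4.2.** *There is an absolute constant $c_1\ge1$ with the following property. Suppose that there is a $(D,T,\Lambda)$-lock on $\mathbb R^d$, and let the integers $p$ and $l$ satisfy $1\le p\le\sqrt D$ and $2^l>pT$. Then there is a $(pD,pT,c_1\Lambda)$-lock on $\mathbb R^{d+2l+1}$ whose functions $G$ all coincide near the origin.*

*Proof.* Write a point of the new space as $(x,Dt,D\xi)$, where $x\in\mathbb R^d$, $t\in\mathbb R$ and $\xi=(\xi^0,\xi^1)\in\mathbb R^l\times\mathbb R^l$. We call $\xi^0$ and $\xi^1$ *registers* and read their indices modulo 2.

For $1\le i\le p$, *stage* $i$ is the interval $i+1\le t<i+2$. With $\tau=t-i-1$, define

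$$\omega_i(t)=\Psi(5\tau)\Psi(5-5\tau),\qquad\kappa_i(t)=\Psi(5\tau-1)\Psi(4-5\tau).$$

Both vanish outside stage $i$. We have $\omega_i=1$ on the support of $\kappa_i$, and $\kappa_i=1$ for $0.4\le\tau\le0.6$.

A member of the new family is specified by $p$ pairs $(G_i,Y_i)$ from the old family and $p$ *keys* $w_i\in\mathbb R^l$ with $\|w_i\|\le2$. Put $w_{-1}=w_0=0$. Define a curve $\gamma(t)\in\mathbb R^l\times\mathbb R^l$ that is zero for $t\le2$, is constant for $t\ge p+2$, and in stage $i$ is given by

$$\gamma^{i-1}(t)=w_{i-1},\qquad\gamma^i(t)=w_{i-2}+\Psi(5\tau-2)(w_i-w_{i-2}).$$

Then $\|\gamma\|\le3$, and the first three derivatives of $\gamma$ are bounded by $c$. Define $a$ and $h$ by

$$a'(t)=\Psi(t)-\Psi(-t),\quad a(0)=0,\qquad h'(t)=2\Psi(t+2)\Psi(p+4-t),\quad h(-2)=0.$$

Thus $a\ge0$, $0\le h\le14p$, and $h\ge1$ for $t\ge2$. The cross-section of the valley is

$$b=b(t,\xi)=\Psi\big(2-2\|\xi-\gamma(t)\|\big).$$

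Let $\lambda=c_2\Lambda$, where $c_2$ is a large absolute constant, and set

$$
\begin{aligned}
F_+&=F(x)+D\big(\lambda a(t)+2\|\xi\|^2\big),\\
\Theta&=b\,\Big[1-\sum_i\kappa_i(t)\big(1-Y_i(x)\big)\Big],\\
G_+&=\sum_i\omega_i(t)G_i(x)-\lambda D\,h(t)\,\Theta,\\
Y_+&=\Psi(t-p-2)\,\Psi(8b-6).
\end{aligned} \tag{17}
$$

Note that $0\le\Theta\le1$, and that at most one term of each sum is nonzero at any point.

*Property P1.* Derivatives are taken with respect to $(x,Dt,D\xi)$. By Leibniz's rule, the $r$th derivative of the first term of $G_+$ is at most $c\Lambda D^{3-r}$. That of the second term is at most

$$c\lambda pD\cdot D^{-r/2}\le c\lambda D^{(3-r)/2},$$

because $p\le\sqrt D$. Both bounds are at most $c\lambda(pD)^{3-r}$. Next, $|Y_+|_r\le c_0D^{-r}\le c_0(pD)^{-r/2}$, since $Y_+$ does not involve the old lock. Finally, $|F_+|_3\le\Lambda+c\lambda$ and $G_+\ge-\Lambda D-14\lambda pD$. For $t<2$, the function $G_+$ is nonpositive and is the same for all members.

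*Property P2.* Let $H=F_++\omega G_+-\beta Y_+$ have a gradient of norm at most $1$ at some point. Then

$$\|\nabla_xH\|\le1,\qquad|\partial_tH|\le D,\qquad\|\nabla_\xi H\|\le D. \tag{18}$$

If $t$ is in stage $i$, then $\nabla_xH=\nabla(F+\omega\omega_iG_i-\beta'Y_i)(x)$ with $\beta'=\omega\lambda Dhb\kappa_i\ge0$. By P2 for the old lock, $|G_i(x)|\le\Lambda D$. Hence, for any $t$, $|G_+|\le\Lambda D+14\lambda pD$, which proves the first assertion.

Now let $\omega=1$. If $t$ is in the support of $\kappa_i$, then $\omega_i=1$, and so $Y_i(x)=1$. Therefore the bracket in (17) equals $1$ at our point and its $t$-derivative vanishes. Since $b$ is annihilated by $\partial_t+\gamma'^T\nabla_\xi$, we find

$$D^{-1}\nabla_\xi H=4\xi-(\lambda h+\beta_1)\nabla_\xi b, \tag{19}$$

$$D^{-1}\big(\partial_tH+\gamma'^T\nabla_\xi H\big)=\lambda(a'-h'b)-\beta_2+4\gamma'^T\xi+D^{-1}\sum_i\omega_i'G_i. \tag{20}$$

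Here $\beta_1,\beta_2\ge0$ come from $\beta Y_+$, and $\beta_2=0$ when $b\le3/4$.

If $\|\xi-\gamma\|\ge1$, then (18) and (19) give $\|\xi\|\le1/4$. Otherwise $\|\xi\|\le4$. In either case, (18) and (20) imply, for large $c_2$, that

$$|\lambda(a'-h'b)-\beta_2|\le c\Lambda<\lambda/2. \tag{21}$$

We claim that $b>7/8$. If $t\le2$, then $\gamma=0$ and $-\nabla_\xi b$ is a nonnegative multiple of $\xi$. So (19) gives $\|\xi\|\le1/4$, and $b=1$. If $t\ge2$, then $a'=1$, and there are two cases to exclude.

- If $b\le1/4$, then $\beta_2=0$ and $a'-h'b\ge1/2$. This contradicts (21).
- If $1/4\le b\le7/8$, then $\|\nabla_\xi b\|\ge1/c$. The right side of (19) then has norm at least $\lambda/c-16$, which contradicts (18) for large $c_2$.

This proves the claim. If $t\le p+3$, the claim gives $a'-h'b\le-3/4$, which again contradicts (21). Thus $t>p+3$ and $b>7/8$, so $Y_+=1$.

*Property P3.* The new adversary runs $p$ copies of the old one. When a point has $t$ in stage $i$, its component $x$ is passed to copy $i$. After copy $i$ has answered $T$ points it is *closed*: a consistent pair $(G_i,Y_i)$ is fixed and is used from then on.

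The key $w_i$ is fixed as soon as copies $1,\dots,i$ are all closed. It is chosen at distance greater than $1$ from the register $\xi^i$ of every point presented so far. This is possible because fewer than $2^l$ unit balls cannot cover a ball of radius $2$ in $\mathbb R^l$. After $pT$ points, the remaining copies are closed, using dummy points if necessary, and the remaining keys are fixed in the same way.

We must check that each answer is determined at the time it is given. This is clear for $t<2$. For a point in stage $i$, copy $i$ supplies the first term of $G_+$, so only $\Theta$ is in question. Since $\Theta\ge0$, its gradient vanishes wherever it does. There are three cases.

- If $w_i$ is already fixed, then everything in $\Theta$ is known.
- If $w_{i-1}$ is not yet fixed, then $\|\xi^{i-1}-w_{i-1}\|>1$ will hold, and so $\Theta=0$.
- Otherwise copy $i$ is still open when the point arrives, so $Y_i(x)=0$ and $\nabla Y_i(x)=0$. For $\tau\le0.4$, the vectors $\gamma$ and $\gamma'$ are known, and hence so are $\Theta$ and its gradient. For $0.4\le\tau\le0.6$, the bracket in (17) is zero. For $\tau\ge0.6$, we have $\gamma^i=w_i$, so $b=0$.

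Finally, $w_p$ is not fixed until all $pT$ points have been answered. Therefore every point with $t\ge p+2$ has $b=0$, and $G_+$, its gradient and $Y_+$ vanish there. For $t<p+2$ we have $Y_+=0$ by definition. •

By a *deterministic method* we mean any rule that chooses each point from the values of $f$ and $g$ at the earlier points. It may also use $n$, $L$, $\Gamma$, $\epsilon$ and the exact Hessian at $x_0=0$. Its final output is counted as one of its points. We now prove our second main result.

**THEOREM 4.3.** *There are absolute constants $n_0,c_3,c_4>0$ with the following property. Let $n\ge n_0$, and let $L,\Gamma,\epsilon>0$ be such that $N$, given by (3), satisfies $n^{2/3}\le N\le2^{\sqrt n}$. Put $\nu=\max\{1,\log N/\log n\}$. Then for every deterministic method there is a function $f\in C^\infty(\mathbb R^n)$, with $L$-Lipschitz Hessian and $f(0)-\inf f\le\Gamma$, such that $\|g\|>\epsilon$ at each of the first*

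$$c_3\,\nu^{-c_4}\,n^{1/3}N \tag{22}$$

*points chosen by the method.*

*Proof.* Let

$$k=\Big\lceil\frac{\log2\nu}{\log(4/3)}\Big\rceil,\qquad\Lambda=c_1^k\Lambda_0\le c\nu^c,\qquad X=\frac{N}{\sqrt2\,\Lambda^{3/2}}.$$

We have $X\ge n^{2/3}/c$. This is clear if $\nu=1$, and otherwise it follows from $N=n^\nu\ge2^{\nu-1}n$. We may therefore take $M=\lfloor c_5n^{1/3}\rfloor$, with an absolute constant $c_5>0$, so that $M^2\le X$ and $7M^3\le n/2$. For large $n$, Lemma 4.1 applies and $M^2\ge\max\{64,\sqrt n\}$.

Starting from that lock, apply Lemma 4.2 $k$ times, each time with

$$p=\min\{\lfloor\sqrt D\rfloor,\lfloor X/D\rfloor\},\qquad l=\lfloor\log_2(nN)\rfloor+1.$$

Throughout, $D\le X$ and $T=MD<2^l$. If $p=\lfloor\sqrt D\rfloor$, then $pD\ge D^{4/3}$. This cannot happen all $k$ times, because the final $D$ would then be at least $n^\nu>X$. So $p=\lfloor X/D\rfloor$ at least once, and the final $D$ lies in $[X/2,X]$.

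We have added $k(2l+1)=O(\sqrt n\log n)$ variables. The total is at most $n$ when $n$ is large, and we let the functions be independent of any remaining variables.

For a pair in the final lock, set

$$f(x)=\epsilon\theta\,(F+G)(x/\theta),\qquad\theta=(2\Lambda\epsilon/L)^{1/2}.$$

By P1, $|f|_3\le2\Lambda\epsilon/\theta^2=L$ and $f(0)-\inf f\le\epsilon\theta\Lambda X=\Gamma$. By Lemma 4.2, $\nabla^2f(0)$ is the same for all pairs.

Run the method against the adversary of P3 for $T$ points, and take the resulting pair. Since $Y=0$ at all these points, P2 with $\omega=1$ and $\beta=0$ gives $\|g\|>\epsilon$ there. Finally, $T\ge MX/2$, which yields (22). •

**COROLLARY 4.4.** *Fix $\nu\ge1$. For all sufficiently large $n$ and $n^{2/3}\le N\le n^\nu$, consider the functions on $\mathbb R^n$ with $L$-Lipschitz Hessian and $f(0)-\inf f\le\Gamma$. The least worst-case number of evaluations of $f$ and $g$ with which a deterministic method finds a point with $\|g\|\le\epsilon$ is*

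$$\Theta\big(n^{1/3}\,\Gamma L^{1/2}\epsilon^{-3/2}\big),$$

*with constants depending only on $\nu$. This holds whether or not $\nabla^2f(0)$ is supplied, and the algorithm of Section 3, suitably initialized, attains this order.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, take $C=0$, the default $y^\#$ and $\delta_0=\sqrt{\epsilon/L}$. Then $\rho\le n+2$, and the value of $N$ in Theorem 3.3 is at most the present $N+2$.

Let $A_0$ be the symmetric part of the forward difference Hessian with increment $\delta_0$. Each difference column has error at most $L\delta_0/2$, so $e_0\le n\sqrt{L\epsilon}/2$. By (13), the total cost is $O(n+n^{1/3}N)=O(n^{1/3}N)$. •

*Remark 4.1.* The upper bound in Corollary 4.4 is also given by the rebuilding method of Ref. 12. Theorem 4.3 shows that this method, too, is optimal among deterministic methods in the stated range.

*Remark 4.2.* Adding unused variables to the functions in Theorem 4.3 does not change $\rho$, and $A_0$ may be taken exact. Hence no bound of the form $O(\rho^\alpha N+\rho^\beta)$ with $\alpha<1/3$ holds for any deterministic method, however large $\beta$ may be.

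## 5. Application to Nonlinear Least Squares.

We now apply both theorems to the problem

$$\text{minimize } f(x)=\tfrac12\|R(x)\|^2,\qquad R=(r_1,\dots,r_m)^T. \tag{23}$$

Let $J$ be the Jacobian of $R$, and let $\mathcal H(x)[v]=\sum v_i\nabla^2r_i(x)$. Then $C(x)=J(x)^TJ(x)$ and $S(x)=\mathcal H(x)[R(x)]$. We take the secant data used in the NL2SOL code of Dennis, Gay and Welsch [Ref. 20],

$$y^\#(x,s)=\big(J(x+s)-J(x)\big)^TR(x+s). \tag{24}$$

Our standard assumptions for problem (23) are the following, with $\Omega$ as in A1 and all constants positive.

**B1:** $R$ is $C^2$ on $\Omega$, and $\|R\|\le\bar R$ and $\|J\|\le\bar J$ there.

**B2:** For $x,x'\in\Omega$ and $\|v\|=1$,

$$\|\mathcal H(x)[v]\|\le\beta_1,\qquad\|\mathcal H(x)[v]-\mathcal H(x')[v]\|\le\beta_2\|x-x'\|.$$

The same inequalities hold in the trace norm with constants $\tau_1$ and $\tau_2$.

**LEMMA 5.1.** *Under B1 and B2, Assumptions A1, A2 and A3 hold for (23) and (24) with*

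$$L=3\bar J\beta_1+\bar R\beta_2,\qquad L_S=\bar J\tau_1+\bar R\tau_2,\qquad K=\bar J\beta_1+\tfrac12\bar R\beta_2.$$

*Proof.* For every $v$ we have

$$\big(J(x+s)-J(x)\big)^Tv=\int_0^1\mathcal H(x+\theta s)[v]\,s\,d\theta. \tag{25}$$

Hence $J$ is $\beta_1$-Lipschitz and $C$ is $2\bar J\beta_1$-Lipschitz. The identity

$$S(x')-S(x)=\mathcal H(x)[R(x')-R(x)]+\big(\mathcal H(x')-\mathcal H(x)\big)[R(x')],$$

estimated in each of the two norms, now gives $L$ and $L_S$. Finally, (25) with $v=R(x+s)$ gives

$$y^\#-S(x)s=\mathcal H(x)[R(x+s)-R(x)]\,s+\int_0^1\big(\mathcal H(x+\theta s)-\mathcal H(x)\big)[R(x+s)]\,s\,d\theta,$$

from which the value of $K$ follows. •

**THEOREM 5.2.** *(a) Assume B1 and B2, and let $0<\epsilon\le36L\delta_0^2$. Start the algorithm of Section 3 from the Gauss-Newton model $A_0=0$, and use (24). Then it reaches $\|J^TR\|\le\epsilon$ within the number of iterations (13), where $\rho\le2+L_S/L$ and $e_0\le\bar R\tau_1$. Each iteration uses at most three Jacobians.*

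*(b) In the range of Theorem 4.3, the lower bound (22) also holds for deterministic methods that evaluate $R$ and $J$. The problems that establish it satisfy A1, A2 and A3 with the default $y^\#$ and $\rho\le n+3$.*

*Proof.* Part (a) follows from Theorem 3.3 and Lemma 5.1.

For (b), the functions $f$ in the proof of Theorem 4.3 have a common lower bound, and their Hessians have a common bound $L_1$. For a large constant $\kappa$, let $r_1=\sqrt{2(f+\kappa)}$, and let the other residuals be zero. The objective in (23) is then $f+\kappa$. Both $R$ and $J$ can be computed from $f$ and $g$, so Theorem 4.3 applies.

Since $\|g\|^2\le2L_1(f-\inf f)\le L_1r_1^2$, we have $\|\nabla r_1\|^2\le L_1$ and $\|\nabla^2r_1\|\le2L_1/r_1$. Therefore the trace-norm Lipschitz constant of $C=\nabla r_1\nabla r_1^T$ tends to zero as $\kappa\to\infty$, uniformly over the family. For large $\kappa$ we may take $L_S=(n+1)L$, which gives $\rho\le n+3$. •

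*Remark 5.1.* Let $r_i(x)=m^{-1/2}\varphi_i(a_i^Tx)$, where $\|a_i\|\le1$ and each $\varphi_i$ is bounded by $1$ together with its first three derivatives. All the constants in B1 and B2 may then be taken to be $1$. With $\delta_0=1$ and $\epsilon\le1$, the algorithm needs $O(\epsilon^{-3/2})$ Jacobians from any starting point, and the constant depends on neither $n$ nor $m$.

## 6. Conclusions and Summary.

We have shown that additive bounded deterioration does lead to a global trust region theory, as Dennis, Martínez and Tapia expected. The inequality is taken in the trace norm, and a second update after each rejected step makes its gain linear in the Dennis-Moré ratio. Under A1, A2 and A3, the resulting structured secant method has Newton's order of complexity on nonconvex problems, including least squares with the NL2SOL secant data. The cost of not knowing part of the Hessian is the factor $\rho^{1/3}$, which is at most of order $n^{1/3}$ without structure. No deterministic method avoids this cost when $N$ lies between $n^{2/3}$ and a fixed power of $n$.

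Our upper bound concerns the PSB update in the algorithm of Section 3. We have not proved it for the BFGS update or for the trust region strategy of NL2SOL, and we have not studied the local rate of the new method. Whether the lower bound extends to randomized methods is also left open.
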